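# Short Proofs for the Complexity of Pessimistic Commitment in Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

De Nittis, Marchesi and Gatti proved that computing a pessimistic leader-follower equilibrium is Poly-APX-complete in polymatrix games whose followers interact only with the leader. As usual for multiplicative guarantees, the leader's payoffs are nonnegative. We give a simpler proof of this theorem. Hardness comes from a game with two actions per follower, in which the followers' payoffs are the identity matrix and the adjacency matrix of a graph. Membership comes from an averaging lemma, which also yields an exact algorithm, polynomial for a fixed number of followers. We then give short proofs of their inapproximability results for general polymatrix games with followers restricted to pure strategies. In the pessimistic case our reduction needs two followers instead of three.

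## 1 Introduction

In a leadership game, a leader commits to a mixed strategy, and the followers observe it and play an equilibrium of the remaining game. If there are several equilibria, the *optimistic* model selects the best one for the leader and the *pessimistic* model selects the worst. The pessimistic model is the more awkward of the two, because the leader's utility may have a supremum but no maximum. This paper shows that its complexity in polymatrix games can nevertheless be determined by short arguments.

**Related works.** With one follower, the leader's optimal value can be computed by linear programming, both in the optimistic case (Conitzer and Sandholm 2006) and in the pessimistic one (von Stengel and Zamir 2010). For an optimistic follower with many Bayesian types, Letchford, Conitzer and Munagala (2009) proved inapproximability by a reduction from independent set. They also gave an approximation algorithm that optimizes against a single type.

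The closest work is that of De Nittis, Marchesi and Gatti (2018), cited below as DMG. Their main result (Theorems 4–6) is that the pessimistic problem is Poly-APX-complete in one-level tree polymatrix games, with hardness already in the subclass of star games. They also give an exact algorithm (Theorem 3). For general polymatrix games with pure-strategy followers, they show that, unless P = NP, no polynomial factor is achievable in the optimistic case with many followers (Theorem 7) or in the pessimistic case with three (Theorem 9). Coniglio, Gatti and Marchesi (2018) prove the three-follower result for normal-form games, and their conclusions leave the approximability of the two-follower case open.

**Original contributions.** We reprove the main theorem of DMG, and then their two results on general games, without using any of their lemmas. There are three simplifications.

- *Hardness.* We keep the layout of Letchford et al. and DMG, with one follower and one leader's action per vertex. On a graph with $r$ vertices, DMG use payoffs $1$, $r$ and $1+r^2$ and compare probabilities with the threshold $1/r$. We use no weights and no threshold. Each follower compares the probability of her vertex with that of its neighbourhood, and two adjacent vertices cannot both win this comparison. Hardness therefore holds with payoffs in $\{0,1\}$.
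- *Algorithms.* DMG, following von Stengel and Zamir, cover the simplex by full-dimensional best-response regions and analyse their interiors. We need neither step, since averaging a few LP solutions removes all avoidable ties in any region. This is the standard way to find the implicit equalities of a linear system (see Schrijver 1986). We keep the enumeration of followers' profiles used by DMG.
- *General games.* As in DMG, a falsified clause produces an equilibrium that is bad for the leader. Their construction has three followers and eleven rules for the followers' payoffs, and it requires a case analysis of outcomes. Ours has two followers, one of whom is indifferent. It also settles the two-follower question above, to which we know no earlier answer.

## 2 Problem Formulation

The leader is player $n$, and $F=\{1,\dots,n-1\}$ is the set of followers. Player $p$ has a finite action set $A_p$. Let $A_F=\prod_{p\in F}A_p$, and let $\Delta$ be the simplex of the leader's mixed strategies. Payoffs are rational numbers written in binary.

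**Definition 1.** In a *polymatrix game* (PG), the players are the vertices of a graph and each edge carries a two-player game. A player uses the same action on all her edges and receives the sum of her payoffs. A PG is a *one-level tree polymatrix game* (OLTPG) if its edges are exactly those joining the leader to the followers. An OLTPG is a *star polymatrix game* (SPG) if all followers have the same action set and the leader has the same payoff matrix on every edge.

Given $s\in\Delta$, the followers play a pure Nash equilibrium (NE). One exists for every $s$ in all the games considered here. Let $f(s)$ and $f^+(s)$ be the smallest and largest expected utility of the leader over these equilibria. Computing a *pessimistic leader-follower equilibrium* (P-LFE) means maximizing $f$, and computing an *optimistic* one (O-LFE) means maximizing $f^+$. We write $\mathrm{OPT}=\sup_{s\in\Delta}f(s)$.

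In an OLTPG, suppose that follower $p$ plays $b$ against $s$. Let $U_{p,n}(b,s)$ be her expected payoff and $U_{n,p}(b,s)$ that of the leader on the same edge. Both are linear in $s$. If $\mathrm{BR}_p(s)$ is the set of $p$'s best responses, then

$$f(s)=\sum_{p\in F}\ \min_{b\in \mathrm{BR}_p(s)}U_{n,p}(b,s).\tag{1}$$

**Example 1.** The leader has actions $u,v$. A single follower earns $1$ by playing $0$ against $u$ or $1$ against $v$. The leader earns $1$ when $1$ is played against $u$. All other payoffs are $0$. Then $f(s)=s(u)$ if $s(u)<1/2$, and $f(s)=0$ otherwise. So $\mathrm{OPT}=1/2$ is not attained.

Approximation is therefore measured against the supremum, as in DMG. When the leader's payoffs are nonnegative, we say that the problem is *in Poly-APX* if a polynomial-time algorithm returns a strategy whose value is at least the supremum divided by a polynomial in the input size.

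We use the following published results.

1. Rational linear programs (LPs) can be solved in polynomial time (see Schrijver 1986).
2. 3-SAT and the decision version of independent set are NP-complete (Karp 1972).
3. Maximum independent set is Poly-APX-complete under PTAS-reductions (Bazgan, Escoffier and Paschos 2005).
4. For every $\gamma>0$, it is NP-hard to approximate maximum clique, and hence maximum independent set, within a factor $r^{1-\gamma}$ on graphs with $r$ vertices (Zuckerman 2007).

As DMG observe, building on Howson and Rosenthal (1974), results on OLTPGs transfer to Bayesian games with one follower. Each type is treated as a follower, and the leader's payoffs on its edge are multiplied by its probability. An SPG gives a Bayesian game with a uniform prior in which the leader's payoffs do not depend on the type.

## 3 Computing an Exact Pessimistic Equilibrium

Throughout this section the game is an OLTPG with at least one follower, and payoffs may have any sign. The problem is NP-hard by Theorem 3 below, so we allow time exponential in the number of followers.

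For $a\in A_F$, define the polytope

$$P_a=\{s\in\Delta:\ a_p\in \mathrm{BR}_p(s)\text{ for all }p\in F\}.$$

These polytopes cover $\Delta$. For a nonempty polytope $P\subseteq P_a$, let

$$T_p(P)=\bigcap_{s\in P}\mathrm{BR}_p(s),\qquad g_P(s)=\sum_{p\in F}\ \min_{b\in T_p(P)}U_{n,p}(b,s).$$

The set $T_p(P)$ contains $a_p$ and the actions tied with it everywhere on $P$. The function $g_P$ is concave. It can be maximized or bounded from below in an LP, by using $\sum_p w_p$ with auxiliary variables $w_p\le U_{n,p}(b,s)$ for $b\in T_p(P)$. Our polytopes are given by rational linear constraints, possibly with such variables.

**Lemma 1.** *Let $P\subseteq P_a$ be a nonempty polytope. Then $f\le g_P$ on $P$. Moreover, one can compute in polynomial time the sets $T_p(P)$ and a point $z_P\in P$ such that $f$ and $g_P$ agree at $(1-\delta)y+\delta z_P$ for all $y\in P$ and $0<\delta\le1$.*

*Proof.* The inequality follows from (1), since $T_p(P)\subseteq \mathrm{BR}_p(s)$ for $s\in P$.

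For $p\in F$ and $b\in A_p$, consider the regret $U_{p,n}(a_p,s)-U_{p,n}(b,s)$. It is linear in $s$ and nonnegative on $P$, and on $P$ it vanishes exactly where $b$ is a best response. Maximize each regret over $P$, and let $z_P$ be the average of the maximizers.

If the maximum is zero, then $b\in T_p(P)$. Otherwise $b\notin T_p(P)$, and the regret is positive at $z_P$, hence also at $(1-\delta)y+\delta z_P$. At that point, therefore, $\mathrm{BR}_p=T_p(P)$ for every $p$. ∎

The algorithm first computes the supremum, then looks for a strategy attaining it, and approximates it if there is none.

> **Algorithm 1.** Input: an OLTPG and a rational $\alpha>0$.
>
> 1. For each nonempty $P_a$, maximize $g_{P_a}$ over $P_a$. Let $v^*$ be the largest value found, attained on the polytope $Q$ at the point $y$.
> 2. For each $a\in A_F$, set $P:=P_a$ and, while $P\ne\emptyset$:
>    - if $f(z_P)\ge v^*$, return $z_P$;
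>    - otherwise set $P:=\{s\in P: g_P(s)\ge v^*\}$.
> 3. Return $(1-\delta)y+\delta z_Q$, where $\delta=\alpha/(\alpha+v^*-g_Q(z_Q))$.

**Theorem 2.** *In an OLTPG, Algorithm 1 computes $\mathrm{OPT}=v^*$. It returns a maximizer of $f$ if one exists, and otherwise a strategy of value at least $\mathrm{OPT}-\alpha$. Its running time is $|A_F|$ times a polynomial in the input size.*

*Proof.* The polytopes $P_a$ cover $\Delta$, so Lemma 1 gives $f\le v^*$ everywhere. By the same lemma and concavity, the strategy $s$ of Step 3 satisfies

$$f(s)=g_Q(s)\ge v^*-\delta\,\bigl(v^*-g_Q(z_Q)\bigr)\ge v^*-\alpha.$$

Since this holds for every $\alpha>0$, we have $v^*=\mathrm{OPT}$.

In Step 2 no maximizer of $f$ is ever removed from $P$, because $f\le g_P$ on $P$. It remains to bound the length of the loop. Let $P'\subseteq P$ be consecutive nonempty polytopes, so that $T_p(P)\subseteq T_p(P')$ for all $p$. If all these inclusions are equalities, then

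$$f(z_{P'})=g_{P'}(z_{P'})=g_P(z_{P'})\ge v^*,$$

and the algorithm returns. Thus every round after the first either returns or enlarges some $T_p$, and there are at most $1+\sum_{p\in F}|A_p|$ rounds for each $a$. All the LPs have polynomial size, since their coefficients come from the payoffs and from $v^*$. ∎

**Discussion.** Steps 1 and 3 alone give the supremum and an approximation of it, and they are all that the main theorem needs. Once $Q$ is known, Step 3 takes time polynomial also in the number of followers.

## 4 Approximating a Pessimistic Equilibrium in One-Level Trees

We begin with the lower bound.

**Theorem 3.** *Computing a P-LFE in SPGs is Poly-APX-hard, even if each follower has two actions and all payoffs are $0$ or $1$. For every $\gamma>0$, it is NP-hard to approximate it within a factor $(n-1)^{1-\gamma}$.*

*Proof.* We reduce from maximum independent set.

*Mapping.* Let $G=(V,E)$ be a simple graph with $r\ge2$ vertices. The leader's actions are the vertices. For each $v\in V$ there is a follower with two actions:

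- action $1$ pays her $1$ if the leader plays $v$;
- action $0$ pays her $1$ if the leader plays a neighbour of $v$.

The leader earns $1$ from each follower who plays $1$. All other payoffs are $0$. This is an SPG.

*Correctness.* Let $N(v)$ be the neighbourhood of $v$. Ties are broken against the leader, so $f(s)=|W(s)|$, where

$$W(s)=\{v\in V:\ s(v)>s(N(v))\}.$$

The set $W(s)$ is independent, since adjacent $u,v\in W(s)$ would give $s(u)>s(v)>s(u)$. Conversely, if $s$ is uniform on a nonempty independent set $I$, then every $v\in I$ has $s(v)>0=s(N(v))$, so $I\subseteq W(s)$.

Hence OPT is the independence number of $G$, and every strategy $s$ yields an independent set of size $f(s)$. The reduction preserves approximation ratios and $n-1=r$, so both claims follow from results 3 and 4 of Section 2. ∎

DMG's reduction covers the optimistic and pessimistic cases at once. So does ours, after adding $1/(2r)$ to every payoff that a follower receives for action $0$. Call the resulting SPG $\Gamma(G)$. It has two properties.

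- **(A)** If $1$ is a best response of follower $v$ to $s$, then $v\in W(s)$.
- **(B)** If $s$ is uniform on a nonempty independent set $I$, then $1$ is the only best response of each $v\in I$, because $1/|I|>1/(2r)$.

By (A), $f(s)\le f^+(s)\le|W(s)|$. By (B), both optimal values equal the independence number. Thus computing an O-LFE in SPGs is Poly-APX-hard as well.

For the upper bound we optimize against part of the followers, as Letchford et al. and DMG do. We take the followers in pairs, which pays for the loss caused by an unattained supremum and gives exactly the factor stated by DMG.

**Theorem 4.** *In an OLTPG with $n-1\ge2$ followers and nonnegative leader's payoffs, a strategy $s$ with $f(s)\ge \mathrm{OPT}/(n-1)$ can be found in polynomial time.*

*Proof.* Split $F$ into $h=\lceil (n-1)/2\rceil$ groups of size at most two. Let $f_j\ge0$ be the part of the sum (1) due to group $j$, so that $f=\sum_jf_j$. Theorem 2 computes each $\sup f_j$ in polynomial time. Let $M$ be the largest of these values, reached by group $j$. Then $\mathrm{OPT}\le hM$.

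If $M=0$, any strategy will do. Otherwise, Theorem 2 with $\alpha=M/3$ gives a strategy $s$ with

$$f(s)\ge f_j(s)\ge \frac{2M}{3}\ge\frac{2\,\mathrm{OPT}}{3h}\ge\frac{\mathrm{OPT}}{n-1}.$$

The last step uses $3\lceil k/2\rceil\le 2k$, which holds for all integers $k\ge2$. ∎

Together with Theorem 2 for a single follower, Theorems 3 and 4 give the main theorem.

**Theorem 5.** *Computing a P-LFE in OLTPGs with nonnegative leader's payoffs is Poly-APX-complete. The same holds in SPGs with nonnegative leader's payoffs.*

**Discussion.** Nonnegativity is implicit in DMG's membership proof, and it cannot be dropped. Subtract $(J-\tfrac12)/r$ from every leader's payoff in the game of Theorem 3. A strategy of positive value then exists exactly when $G$ has an independent set of size $J$, so any multiplicative guarantee would imply P = NP.

## 5 Approximation in General Polymatrix Games

We now allow edges between followers, who still play pure strategies. Both reductions map an instance of length $L$ of an NP-complete problem to a game of polynomial size in which every leader's strategy has value $1$ or $\epsilon=2^{-L}$. We check two properties.

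- A YES-instance has a strategy of value $1$.
- A strategy of value $1$ yields a certificate for the instance in polynomial time.

These suffice. On a YES-instance, an algorithm with a polynomial approximation factor returns a strategy of value at least $1/\mathrm{poly}(L)$. For large $L$ this exceeds $\epsilon$, so the value is $1$. Extracting and verifying the certificate then decides the instance, which implies P = NP.

**Theorem 6.** *Unless P = NP, computing an O-LFE in PGs with pure-strategy followers is not in Poly-APX when the number of followers is part of the input. This holds even if each follower has two actions.*

*Proof.* We reduce from deciding whether $G$ has an independent set of size $J\ge1$.

*Mapping.* Take $\Gamma(G)$ and set the leader's payoffs on its edges to zero. Add one follower, the *referee*, who has actions $0,1$ and is adjacent to all other players.

- For action $1$, the referee earns $1$ from each vertex follower who plays $1$.
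- For action $0$, she earns $J-\tfrac12$ on her edge with the leader.
- The leader earns $1$ if the referee plays $1$, and $\epsilon$ otherwise.

All other new payoffs are $0$. The pure NEs are therefore the profiles in which each vertex follower best-responds to $s$, and the referee plays $1$ exactly when at least $J$ of them play $1$.

*YES-instance.* If $s$ is uniform on an independent set of size $J$, then (B) gives $f^+(s)=1$.

*Certificate.* If $f^+(s)=1$, then (A) shows that the independent set $W(s)$ has at least $J$ vertices. ∎

**Theorem 7.** *Unless P = NP, computing a P-LFE in PGs with pure-strategy followers is not in Poly-APX for any fixed $n\ge3$.*

*Proof.* We reduce from 3-SAT with $n=3$. Larger $n$, including the case $n=4$ of DMG, follow by adding followers with one action and zero payoffs on their edges.

*Mapping.* The leader's actions are the literals. Follower 1 chooses a clause and always earns $0$. Follower 2 chooses a literal $\ell$ or *passes*. Passing pays her $0$ on both her edges, while $\ell$ pays as follows.

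- On her edge with the leader, she earns $1$ against $\ell$, $-1$ against $\neg\ell$, and $0$ otherwise.
- On her edge with follower 1, she earns $0$ if $\ell$ belongs to the chosen clause, and $-1$ otherwise.

The leader is adjacent only to follower 2. She earns $\epsilon$ if follower 2 passes, and $1$ otherwise.

The pure NEs consist of an arbitrary clause $c$ and a best response of follower 2. Call $\ell$ *favoured* if $s(\ell)>s(\neg\ell)$. A literal in $c$ pays $s(\ell)-s(\neg\ell)$, and a literal outside $c$ pays at most $0$. So passing is a best response exactly when $c$ contains no favoured literal. Hence $f(s)=1$ if every clause contains a favoured literal, and $f(s)=\epsilon$ otherwise.

*YES-instance.* If $s$ is uniform on the true literals of a satisfying assignment, all of them are favoured, so $f(s)=1$.

*Certificate.* A literal and its negation are never both favoured. If $f(s)=1$, any assignment that makes the favoured literals true satisfies the formula. ∎

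A three-player PG has a normal form of polynomial size, and its payoffs can be made at least $1$ by shifting those of the followers and scaling those of the leader. Theorem 7 therefore also holds for normal-form games with two pure-strategy followers, the case left open by Coniglio, Gatti and Marchesi (2018). By Theorem 2, two followers cannot be reduced to one unless P = NP.

## 6 Conclusions and Future Works

The Poly-APX-completeness of pessimistic commitment in one-level tree games with nonnegative leader's payoffs rests on two facts. The vertices that outweigh their neighbourhoods form an independent set, and averaging removes every avoidable tie. The first idea also gives the two inapproximability results for general polymatrix games with pure-strategy followers.

Our optimistic reduction uses a margin that depends on the size of the graph. It would be interesting to find an equally short one with payoffs in $\{0,1\}$.
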